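# Local Optimality of a Mode Schedule Is Undecidable, Even for Two Linear Modes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Descent methods for switched systems stop at a mode schedule when its switching times are locally optimal and no infinitesimal mode insertion lowers the cost. In this paper, we ask whether this test, or any other, can recognize a true local minimizer. We consider finitely many modes, a fixed horizon, a terminal cost, and no constraints. We construct two fixed nilpotent matrices and a fixed linear cost for which deciding, from the rational initial state, whether a constant schedule is locally optimal is $\Sigma^0_2$-complete. For the same system, the schedule can fail to be locally optimal although the best improvement within distance $\varepsilon$ decays faster than every power of $\varepsilon$. No necessary condition involving finitely many derivatives can then reject it. In these instances the insertion gradient is positive except for one zero of order four. Lower orders behave differently. For analytic data, if modes tie only in pairs, at transversal switches or at interior zeros of order two, then the best improvement is either zero or asymptotic to a multiple of a power of $\varepsilon$. If all ties are transversal switches, the usual stopping test is exact.

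**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; F.4.1 [Mathematical Logic]: Computability theory

**General Terms:** Algorithms, Theory

**Keywords:** Switched systems, Mode insertion, Optimality conditions, Undecidability

## 1. INTRODUCTION

Every descent method needs a rule that tells it when to stop. For a switched system, the object being optimized is a sequence of modes together with their durations, and a small change to it may introduce any number of new modes. The bi-level method of Gonzalez et al. [10], which extends the work of Egerstedt, Axelsson, and their coauthors [5, 9], stops when the continuous parameters are locally optimal and no single mode insertion gives first order descent. Its optimality function vanishes at local minimizers, but may also vanish elsewhere. One would like to close this gap, for instance by inserting several modes at once or by using higher derivatives. In this paper, we study when the gap can be closed.

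In finite dimensions it can always be closed in principle. Local minimality of a polynomial is hard to check [16], but it is decidable [20]. Moreover, by the curve selection lemma, a point that does not locally minimize an analytic function can be rejected on the evidence of finitely many derivatives. Much of the theory of optimality conditions seeks analogous tests for control problems, a prominent example being Krener's high order maximum principle [14]. For bang-bang controls with transversal switches, Agrachev, Stefani, and Zezza [4] and Maurer and Osmolovskii [15] prove that a positive definite second variation in the switching times is sufficient. Agrachev and Motta give second order conditions for piecewise regular extremals [3]. Vasudevan et al. replace single insertions by relaxed variations and obtain another first order necessary condition [21]. Each of these tests is inconclusive in degenerate cases.

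Closer to our subject, Kawski showed that local controllability may require variations with an unbounded number of switches [13], and Agrachev asked whether local controllability can be recognized from finitely many derivatives [2]. We answer the corresponding question for the failure of local optimality. Undecidability is known for membership in semigroups generated by matrix exponentials [17] and for uniform stability of switched linear systems [23]. Those problems involve unbounded time, whereas ours concerns arbitrarily small changes to one schedule on a fixed interval. Our encoding is indebted to the undecidability of inequalities between graph densities, due to Hatami and Norine [11], and between power sums, due to Acevedo et al. [1]. The new ingredient is an estimate showing that two modes produce power sums, with an error that does not depend on the number of switches.

Our results are organized by the way in which the insertion gradient vanishes. If it vanishes only at transversal switches, the bi-level test is exact, with no assumption on the second variation (Theorem 1). If it also has interior zeros of order two, between pairs of analytic modes, then any descent has finite order (Theorem 2). At the next possible interior order, four, we obtain our main results: local optimality is undecidable (Theorem 3), and descent can be invisible at every finite order (Theorem 4). Both hold for two linear modes and a linear cost. Section 2 formulates the problem, Section 3 states the results, Section 4 analyzes ties of low order, Section 5 implements integer arithmetic with two modes, Section 6 gives examples, and Section 7 concludes.

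## 2. PROBLEM FORMULATION

In this section, we define schedules, local minimizers, and the insertion gradient.

Let $\mathcal Q=\{1,\dots,M\}$ be the set of modes, with vector fields $f_q:\mathbb R^n\to\mathbb R^n$. A *schedule* is a piecewise constant function $\xi:[0,1]\to\mathcal Q$, taken up to its values at finitely many times. Its maximal intervals of constancy are its *arcs*, and $N(\xi)$ is their number. Given $x_0\in\mathbb R^n$ and $\phi:\mathbb R^n\to\mathbb R$, the trajectory and cost of $\xi$ are
$$\dot x(t)=f_{\xi(t)}(x(t)),\qquad x(0)=x_0,\qquad J(\xi)=\phi(x(1)).\tag{1}$$
A *relaxed control* is a measurable function $\alpha$ from $[0,1]$ to the probability simplex on $\mathcal Q$. Its trajectory solves $\dot x=\sum_q\alpha_qf_q(x)$. We regard schedules as relaxed controls and make the following assumption throughout.

**Assumption 1.** *The functions $f_q$ and $\phi$ are $C^2$. All relaxed trajectories from $x_0$ exist on $[0,1]$ and lie in a common compact set.*

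We write $|E|$ for the Lebesgue measure of a set $E$, and put $\operatorname{dist}(\xi,\xi')=|\{t:\xi(t)\ne\xi'(t)\}|$. The *gain* available near $\xi$ is
$$\Delta(\varepsilon)=J(\xi)-\inf\{J(\xi'):\operatorname{dist}(\xi,\xi')\le\varepsilon\}.\tag{2}$$

**Definition 1.** *A schedule $\xi$ is a local minimizer if $\Delta(\varepsilon)=0$ for some $\varepsilon>0$. It is a strict local minimizer if all other sufficiently close schedules have larger cost.*

Proposition 1 below shows that $\Delta$ does not change if relaxed competitors are admitted.

For $z=(x,p)$, let $H_q(z)=p^Tf_q(x)$. Let $F_q$ be the Hamiltonian vector field $\dot x=f_q(x)$, $\dot p=-Df_q(x)^Tp$, and write $F_qG$ for the derivative of a function $G$ along $F_q$. A relaxed control $\alpha$ determines a curve $z_\alpha$ by
$$\dot z_\alpha=\sum_q\alpha_qF_q(z_\alpha),\qquad x(0)=x_0,\qquad p(1)=\nabla\phi(x(1)).$$
If mode $q$ is inserted into $\xi$ at a time $t$ inside an arc, the derivative of the cost with respect to the length of the insertion is the *insertion gradient* [9, 10]:
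$$g_q(t)=H_q(z_\xi(t))-H_{\xi(t)}(z_\xi(t)).\tag{3}$$
We call $\xi$ *stationary* if all insertion gradients are nonnegative. Every local minimizer is stationary.

For two modes $a,b$, put $G=H_b-H_a$. Since $F_b-F_a$ is the Hamiltonian vector field of $G$, we have
$$F_aG=F_bG.\tag{4}$$
Hence $G(z_\alpha(t))$ is continuously differentiable on any interval where $\alpha$ uses only $a$ and $b$.

**Definition 2.** *A tie of a stationary schedule $\xi$ is a time $t_0\in[0,1]$ at which several modes minimize $H_q(z_\xi(t_0))$. Suppose that $t_0\in(0,1)$ and that exactly two modes $a,b$ do so. The tie is transversal if $\xi$ switches from $a$ to $b$ at $t_0$ and $F_aG(z_\xi(t_0))\neq0$. It is a tangency of order $k$ if $\xi=a$ near $t_0$ and $g_b$ has a zero of order exactly $k$ at $t_0$.*

The order of a tangency is even, because $g_b\ge0$.

## 3. OPTIMALITY TESTS

In this section, we state our results. The proofs are given in Sections 4 and 5. In our setting, the stopping rule of [10] takes the following form.

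**Bi-Level Test**

*Stage 1:* Check that the switching times of $\xi$ locally minimize the cost when the mode sequence is held fixed.

*Stage 2:* Check that $\xi$ is stationary.

**Theorem 1.** *Let $\xi$ be a stationary schedule whose ties are all transversal. Then $\xi$ is a local minimizer if and only if it passes Stage 1.*

For strictly triangular linear modes and a linear cost, $J$ is a polynomial in the switching times. If the data and the switching times are rational, Theorem 1 and Tarski's theorem [20] therefore make local optimality decidable for these schedules.

A tangency of order two already defeats the Bi-Level Test (Section 6.1). However, the descent that the test misses always has finite order.

**Theorem 2.** *Let $f_q$ and $\phi$ be real analytic. Let $\xi$ be a stationary schedule each of whose ties is transversal or a tangency of order two. If $\xi$ is not a local minimizer, then there are $c_0>0$ and a rational $r\ge1$ such that $\Delta(\varepsilon)/\varepsilon^r\to c_0$ as $\varepsilon\downarrow0$.*

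Schedules within distance $\varepsilon$ of $\xi$ end within $O(\varepsilon)$ of $x(1)$. Hence, in Theorem 2, $\xi$ remains nonoptimal under any change of $\phi$ that vanishes at $x(1)$ to order greater than $r$.

We now turn to order four. Recall that a set is $\Sigma^0_2$ if membership can be written as "there is $i$ such that for all $j$" followed by a decidable condition. It is $\Sigma^0_2$-*complete* if, in addition, every $\Sigma^0_2$ set reduces to it by a computable map. Such a set is strictly harder than the halting problem [18].

**Theorem 3.** *There are strictly lower triangular integer matrices $A_1,A_2$ of some size $n$, a vector $c\in\mathbb Q^n$, and a computable sequence $x_0(e)\in\mathbb Q^n$, $e\in\mathbb N$, with the following properties. Let $f_q(x)=A_qx$ and $\phi(x)=c^Tx$, and let $\bar\xi$ be the constant schedule in mode 1.*

*(a) The set of $x_0\in\mathbb Q^n$ for which $\bar\xi$ is a local minimizer is $\Sigma^0_2$-complete. So is the set of $e$ for which this holds at $x_0(e)$.*

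*(b) At every $x_0(e)$, the insertion gradient of $\bar\xi$ is $g_2(t)=(t-\tfrac12)^4$. Moreover, for every $N$, $\bar\xi$ is a strict local minimizer among schedules with at most $N$ arcs.*

**Corollary 1.** *For this system and schedule, with rational initial states as input:*

*(a) No optimality function that can be computed to arbitrary precision vanishes exactly when $\bar\xi$ is a local minimizer.*

*(b) Neither local optimality nor its failure has a sound and complete system of finite, machine checkable certificates.*

*(c) No algorithm outputs a sequence of verdicts that, for every input, is correct from some point on.*

The next result gives an obstruction that applies to noncomputable tests as well.

**Theorem 4.** *Consider the system of Theorem 3, and let $F:\mathbb N\to\{1,2,\dots\}$ be computable and nondecreasing. There is an initial state $x_0(e)$ at which $\bar\xi$ is not a local minimizer and the following hold for all small $\varepsilon>0$.*

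*(a) Every schedule within distance $\varepsilon$ of $\bar\xi$ that has lower cost has at least $F(\lceil1/\varepsilon\rceil)$ arcs.*

*(b) $0<\Delta(\varepsilon)\le1/F(\lceil1/\varepsilon\rceil)$.*

*If $F(j)=2^j$, then for every $k$ there is a polynomial terminal cost, with the same derivatives as $\phi$ up to order $k$ at $x(1)$, for which $\bar\xi$ is a strict local minimizer.*

In the last case, $\bar\xi$ satisfies every valid necessary condition that depends on finitely many derivatives of the data along the trajectory. By Theorem 2, four is the lowest order of tangency at which this can happen.

## 4. ANALYSIS OF TIES OF LOW ORDER

In this section, we prove Theorems 1 and 2 by describing the best control in a small ball around $\xi$.

### 4.1 Minimizers in a Small Ball

For a relaxed control $\alpha$, put $\tau(\alpha)=\int_0^1(1-\alpha_{\xi(t)}(t))\,dt$. This function is affine and extends $\operatorname{dist}(\xi,\cdot)$.

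**Proposition 1.** *For each $\varepsilon>0$, $J$ has a minimizer $\alpha$ on $\{\tau\le\varepsilon\}$, and $J(\alpha)=J(\xi)-\Delta(\varepsilon)$. There is $\lambda\ge0$ such that, for almost every $t$, $\alpha_q(t)>0$ only if $q$ minimizes*
$$H_q(z_\alpha(t))+\lambda\,\mathbb 1\{q\ne\xi(t)\}.\tag{5}$$
*Moreover, $z_\alpha\to z_\xi$ uniformly as $\varepsilon\to0$.*

*Proof.* The relaxed controls form a weak* compact set on which $J$ is continuous and in which schedules are dense [22]. The function $\tau$ is also weak* continuous, so a minimizer $\alpha$ exists. For $0<\delta<1$, the control $(1-\delta)\alpha+\delta\xi$ has $\tau<\varepsilon$, so it is a limit of schedules with $\tau<\varepsilon$. Letting $\delta\to0$ gives the value of $J(\alpha)$.

Put $\Lambda(\beta)=\int_0^1\sum_q\beta_qH_q(z_\alpha)\,dt$. The derivative of $J$ at $\alpha$ in the direction $\beta-\alpha$ is $\Lambda(\beta)-\Lambda(\alpha)$. Hence $\alpha$ minimizes $\Lambda$ on the convex set $\{\tau\le\varepsilon\}$. Since $\tau(\xi)=0<\varepsilon$, Slater's condition gives $\lambda\ge0$ such that $\alpha$ minimizes $\Lambda+\lambda\tau$ over all relaxed controls. This is the pointwise condition (5). The last claim follows from Gronwall's inequality. $\square$

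Under the hypotheses of Theorem 1 or 2, the ties are isolated and form a closed set, so they are finite in number. We surround them by short disjoint closed intervals, which we call *windows*, and then take $\varepsilon$ small.

Outside the windows, $\xi(t)$ minimizes $H_q(z_\xi(t))$ with a uniform margin. Since $\lambda\ge0$, condition (5) gives $\alpha=\xi$ there. In the same way, within a window $\alpha$ uses only the two tied modes $a$ and $b$.

*Proof of Theorem 1.* A local minimizer clearly passes Stage 1. For the converse, consider the window around a switch from $a$ to $b$ at $t_0$. The difference between the values of (5) at $b$ and at $a$ is
$$h(t)=G(z_\alpha(t))+\lambda\operatorname{sgn}(t_0-t).$$
Stationarity and transversality give $F_aG(z_\xi(t_0))<0$. By (4), $h$ is strictly decreasing if the window and $\varepsilon$ are small. It is positive at the left end of the window and negative at the right end. Thus $\alpha$ switches exactly once in the window, from $a$ to $b$.

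It follows that $\alpha$ is a schedule with the mode sequence of $\xi$, and its switching times are within $\varepsilon$ of those of $\xi$. If $\xi$ passes Stage 1, then $J(\alpha)\ge J(\xi)$ for small $\varepsilon$, so $\Delta(\varepsilon)=0$. $\square$

### 4.2 Tangencies of Order Two

We need a zero counting lemma of Sussmann [19], who also introduced its use together with the Noetherian property of analytic germs. We include a proof.

**Proposition 2.** *Let $u_0,\dots,u_{K-1}$ be absolutely continuous on an interval $I$, put $u_K=0$, and suppose that*
$$\dot u_j=u_{j+1}+\sum_{i\le j}c_{ji}(t)u_i,\qquad |c_{ji}(t)|\le L,\qquad 0\le j<K.$$
*If $|I|$ is smaller than a positive constant depending only on $K$ and $L$, then $u_0$ vanishes identically or has fewer than $K$ zeros.*

*Proof.* Write the system as $\dot u=B(t)u$. Let $X$ be the fundamental matrix that equals the identity at the left end of $I$. If $I$ is short, $X$ stays near the identity. It then factors as $X=YZ$, with $Y$ unit lower triangular, $Z$ invertible and upper triangular, and both absolutely continuous.

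The vector $v=Y^{-1}u$ has $v_0=u_0$ and satisfies $\dot v=\dot ZZ^{-1}v$. The matrix
$$\dot ZZ^{-1}=Y^{-1}BY-Y^{-1}\dot Y$$
is upper triangular, and its entries above the diagonal equal those of $B$. Hence $\dot v_j=d_j(t)v_j+v_{j+1}$ for some integrable functions $d_j$, with $v_K=0$.

Suppose that $v_0$ has $K$ zeros. Rolle's theorem with an integrating factor shows that each $v_j$ has at least $K-j$ zeros. Then $v_{K-1}$ vanishes identically, and so, in turn, do $v_{K-2},\dots,v_0$. $\square$

Consider a tangency of order two at $t_0$, with $\xi=a$ near $t_0$, and define
$$A=F_aF_aG,\qquad C=F_bF_aG,\qquad C_j=F_b^{\,j}C.$$
Then $A(z_\xi(t_0))=\ddot g_b(t_0)>0$. The ring of analytic germs at $z_\xi(t_0)$ is Noetherian. We can therefore choose $K\ge1$, a constant $A_0>0$, and a closed ball $O$ centered at $z_\xi(t_0)$ on which
$$A\ge A_0,\qquad C_K=\sum_{j<K}c_jC_j,\tag{6}$$
with bounded analytic coefficients $c_j$. By a *sliding arc* we mean an integral curve, contained in $O\cap\{C\le0\}$, of
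$$\frac{A\,F_b-C\,F_a}{A-C}.\tag{7}$$
On that set, (7) is a convex combination of $F_a$ and $F_b$.

**Proposition 3.** *If the window around $t_0$ is short and $\varepsilon$ is small, then on this window $z_\alpha$ consists of at most $3K+2$ pieces. Each piece is an integral curve of $F_a$, an integral curve of $F_b$, or a sliding arc.*

*Proof.* We may assume that $z_\alpha(t)\in O$ throughout the window. Put $\beta=\alpha_b$ and $h(t)=G(z_\alpha(t))+\lambda$. By (5), $\beta=0$ almost everywhere on $\{h>0\}$ and $\beta=1$ almost everywhere on $\{h<0\}$. By (4), $\dot h$ is Lipschitz and
$$\ddot h=(1-\beta)A+\beta C.$$
Thus $h$ is strictly convex wherever it is positive, so it cannot be positive between two zeros. Hence $I=\{h\le0\}$ is an interval, possibly empty, and only mode $a$ is used outside it.

Almost everywhere on $\{h=0\}$ we have $\ddot h=0$, and therefore
$$C\le0,\qquad \beta=\frac{A}{A-C},\qquad 1-\beta=-\frac{\beta}{A}\,C.\tag{8}$$
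Consequently $1-\beta=\kappa(t)C$ almost everywhere on $I$, with $|\kappa|\le1/A_0$. Along $z_\alpha$ on $I$,
$$\frac{d}{dt}C_j=C_{j+1}+\kappa(t)\,\big((F_a-F_b)C_j\big)\,C_0 .$$
By (6), Proposition 2 applies to $C_0,\dots,C_{K-1}$, with a bound independent of $\varepsilon$ and of the window.

If $C$ vanishes identically on $I$, then $\beta=1$ on $I$. Otherwise, the zeros of $C$ divide $I$ into at most $K$ intervals on which $C$ has a fixed sign. Where $C>0$, (8) shows that $\beta=1$ almost everywhere. Where $C<0$, the function $h$ is strictly concave on $\{h<0\}$, so it cannot be negative between two zeros. Its zero set in such an interval is therefore connected. By (8), $z_\alpha$ is a sliding arc on that zero set, and mode $b$ is used on either side of it. This gives at most $3K$ pieces in $I$. $\square$

We use two facts about the sets and functions that are first order definable from real arithmetic and from analytic functions restricted to compact boxes. This class is closed under logical operations and real quantifiers. Also, a function in it that is positive for small $\varepsilon>0$ is asymptotic to $c_0\varepsilon^r$ for some $c_0>0$ and rational $r$ [8].

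*Proof of Theorem 2.* By Proposition 3 and the proof of Theorem 1, there is $N^*$ such that, for all small $\varepsilon$, $z_\alpha$ consists of at most $N^*$ pieces. We include the switching times of $\xi$ among the break points. Each piece is an integral curve of a vector field $X$ that stays in a compact set $K_X$. The pair $(X,K_X)$ comes from a finite list: the fields $F_q$ with one large ball, and the fields (7) with the sets $O\cap\{C\le0\}$. Each $X$ is analytic near $K_X$.

Let $D_X$ be the set of $(z,t)$, with $0\le t\le1$, such that the orbit of $z$ stays in $K_X$ during $[0,t]$. This set is compact and lies in the open domain of the flow of $X$. On that domain, both the flow and the integrals of the mode weights are analytic. Cover $D_X$ by finitely many closed boxes inside the domain. Then $(z,t)\in D_X$ exactly when $0\le t\le1$ and, for all $t'\in[0,t]$, the point $(z,t')$ lies in one of the boxes and is mapped into $K_X$. So $D_X$ and these maps on it are definable.

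Now consider all concatenations of at most $N^*$ such pieces that have total duration one, start from $x_0$ with any costate, and have the switching times of $\xi$ among their break points. The set $\mathcal S$ of their values $(\tau,J)$ is definable. Each concatenation projects to a relaxed trajectory, and the minimizers of Proposition 1 are among them. Hence, for small $\varepsilon$,
$$\Delta(\varepsilon)=J(\xi)-\min\{J':(\tau',J')\in\mathcal S,\ \tau'\le\varepsilon\}$$
is definable. If $\xi$ is not a local minimizer, $\Delta$ is positive and thus asymptotic to $c_0\varepsilon^r$. Finally, $r\ge1$ because $\Delta(\varepsilon)=O(\varepsilon)$. $\square$

## 5. IMPLEMENTATION OF ARITHMETIC

In this section, we prove Theorems 3 and 4. First, we show that a simple polynomial system computes power sums. Second, we use these sums to test a Diophantine equation. Third, we rewrite the system in linear form.

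Fix $\nu\ge2$ and an integer polynomial $P(e,k_1,\dots,k_\nu)$ of degree at most $D\ge1$ in $k$. Put $d=4\nu+7$.

### 5.1 Two Modes that Produce Power Sums

The state is $(y,m_0,\dots,m_{d-1},\pi,e)$, and the modes are
$$\begin{array}{lllll}
\text{mode 1:}&\dot y=-1,&\dot m_j=0,&\dot\pi=0,&\dot e=0,\\[2pt]
\text{mode 2:}&\dot y=1,&\dot m_j=y^j,&\dot\pi=(2m_1-y^2)^2,&\dot e=0.
\end{array}\tag{9}$$
Initially $y=\tfrac12$, $m_j=\pi=0$, and $e\in\mathbb N$. For a schedule $\xi$, let $U$ be the set of times spent in mode 2, and put
$$\tau=|U|=m_0(1)=\operatorname{dist}(\xi,\bar\xi),\qquad s=2m_1(1).$$
If $\tau<\tfrac14$, then $|y|<1$ throughout, $y(1)<0$, and $|s|\le2\tau$.

The coordinate $\pi$ acts as a penalty. Between two uses of mode 2 that incur no penalty, $y$ must fall from some height $a$ to exactly $-a$. The coordinates $m_j$ then add up powers of these heights. The next proposition shows that this remains approximately true when the penalty is small, however many switches occur.

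**Proposition 4.** *Suppose that $\tau<\frac14$, $s>0$, and $\pi(1)\le\eta^5$ for some $\eta>0$. There are finitely many real numbers $a_i$, with $\sum_i|a_i|\le1$ and at most $N(\xi)$ of them positive, such that*
$$\Big|\int_U\Gamma'(y(t))\,dt-\sum_i\operatorname{sgn}(a_i)\,\Gamma(a_i)\Big|\le5L\eta\tag{10}$$
*for every polynomial $\Gamma$ with $\Gamma(0)=\Gamma(-\sqrt s)=0$ and $|\Gamma'(y)|\le L|y|$ on $[-1,1]$.*

*Proof.* Put $w=2m_1-y^2$. Then $\dot w=0$ in mode 2 and $\dot w=2y$ in mode 1. The set $B=\{t\in U:|w(t)|>\eta^2\}$ satisfies $|B|\le\pi(1)/\eta^4\le\eta$. Note also that
$$|\Gamma(u)-\Gamma(v)|\le\tfrac L2\,|u^2-v^2|\qquad\text{for }u,v\in[-1,1]\text{ with }uv\ge0.\tag{11}$$

The function $y$ has at least one zero, and at most one on each arc. Its zeros divide $[0,1]$ into closed intervals, which we call *excursions*. The first is positive and the last is negative. Each positive excursion ends at a zero, so there are at most $N(\xi)$ of them. Every excursion $E$ has a zero at an endpoint, so $|y|\le|E|$ on $E$.

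The excursions shorter than $\eta$ contribute at most $L\eta$ in total to the integral in (10). There are at most $1/\eta$ others. Let $E=[t_0,t_1]$ be one of them. Since $w$ is monotone on $E$, the set $I=E\cap\{|w|\le\eta^2\}$ is empty or is an interval $[t',t'']$. The part of $U\cap E$ outside $I$ lies in $B$ and contributes at most $L|B\cap E|$. If $I$ is empty, we assign no number $a_i$ to $E$. Otherwise,
$$\int_{U\cap I}\Gamma'(y)\,dt=\Gamma(y(t''))-\Gamma(y(t'))+\int_{I\setminus U}\Gamma'(y)\,dt,$$
and the last term is at most
$$L\int_{I\setminus U}|y|\,dt=\tfrac L2\,|w(t'')-w(t')|\le L\eta^2$$
in absolute value. We now show that one of the two boundary terms is small.

Suppose that $E$ is positive. We have $U\cap[t_0,t')\subset B$. If $y(t_0)=0$, this gives $y(t')\le|B\cap E|$. If $t_0=0$, it gives $2m_1(t')\le2|B\cap E|$. In both cases $y(t')^2\le2|B\cap E|+\eta^2$. By (11), $|\Gamma(y(t'))|\le L|B\cap E|+L\eta^2/2$. We assign to $E$ the number $a_i=y(t'')\ge0$.

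Suppose that $E$ is negative. We have $U\cap(t'',t_1]\subset B$. If $y(t_1)=0$, this gives $|y(t'')|\le|B\cap E|$. If $t_1=1$, it gives $|2m_1(t'')-s|\le2|B\cap E|$, and so $|y(t'')^2-s|\le2|B\cap E|+\eta^2$. Since $\Gamma$ vanishes at $0$ and at $-\sqrt s$, in both cases (11) yields $|\Gamma(y(t''))|\le L|B\cap E|+L\eta^2/2$. We assign to $E$ the number $a_i=y(t')\le0$.

The error on $E$ is thus at most $2L|B\cap E|+\frac32L\eta^2$. The total error is at most $L\eta+2L\eta+\frac32L\eta\le5L\eta$. The numbers $a_i$ do not depend on $\Gamma$, and $|a_i|\le|E|$ gives $\sum_i|a_i|\le1$. $\square$

### 5.2 The Terminal Cost

We encode the unknown $k_\ell$ as the number of positive excursions of height $\ell s$. Define the following polynomials in $y$, with coefficients in $\mathbb Q[s]$. The products run over $1\le j\le\nu$, and $1\le\ell\le\nu$.
$$\begin{aligned}
\Gamma_0(y)&=y^3(y^2-s)^2\prod_{j}(y^2-j^2s^2)^2,\\
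\Gamma_\ell(y)&=\frac{y^3(s-y^2)(y+\ell s)}{2\ell^4}\prod_{j\ne\ell}\frac{(y^2-j^2s^2)(1-j^2s)}{\ell^2-j^2}.
\end{aligned}\tag{12}$$
For $s>0$, call $0,\pm s,\dots,\pm\nu s,\pm\sqrt s$ the *nodes*. The polynomial $\Gamma_0$ is monic of degree $d$, its roots are the nodes, and $\operatorname{sgn}(y)\Gamma_0(y)=|\Gamma_0(y)|$. The polynomial $\Gamma_\ell$ vanishes at every node in this list other than $\ell s$, and
$$\Gamma_\ell(\ell s)=V(s):=s^{v}\prod_j(1-j^2s),\qquad v=2\nu+3.$$

For $0\le\ell\le\nu$, write $\Gamma_\ell'(y)=\sum_{j<d}c_{\ell j}(s)y^j$ and define $S_\ell=\sum_{j<d}c_{\ell j}(2m_1)\,m_j$. Each $S_\ell$ is a polynomial in the state. At the final time,
$$S_\ell=\int_U\Gamma_\ell'(y(t))\,dt,\tag{13}$$
where the coefficients of $\Gamma_\ell$ are evaluated at the final value $s$.

Let $\hat P(e,S,V)=V^DP(e,S_1/V,\dots,S_\nu/V)$. This is a polynomial, homogeneous of degree $D$ in $(S_1,\dots,S_\nu,V)$. Put
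$$\gamma=(v+1)D,\qquad\omega=5d(\gamma+1),$$
and note that $\omega$ is odd. With $s=2m_1$ and $V=V(s)$, the terminal cost is the polynomial
$$\phi=\pi+S_0^2+(m_0S_1-V)^2+\hat P(e,S,V)^2-s^\omega.\tag{14}$$
Along $\bar\xi$, all $m_j$ and $\pi$ vanish, so $J(\bar\xi)=0$.

**Proposition 5.** *Let $k\in\mathbb N^\nu$ satisfy $P(e,k)=0$ and $k_1\ge5$. Then there is a schedule with $\tau=1/k_1$ and $J<0$.*

*Proof.* Choose $s>0$ with $\sqrt s+2s\sum_\ell\ell k_\ell=1/k_1$. Use mode 1 until time $\frac12$, when $y=0$.

A *wave* of height $a$ consists of mode 2 for time $a$, mode 1 for time $2a$, and mode 2 for time $a$. Started from $y=m_1=0$, it returns there, and $2m_1=y^2$ whenever mode 2 is active. Perform $k_\ell$ waves of height $\ell s$ for each $\ell$. Then use mode 2 for time $\sqrt s$, and finish in mode 1. The waves and the last ascent take at most $2/k_1<\frac12$ units of time.

This schedule has $\tau=1/k_1$, $\pi(1)=0$, and $2m_1(1)=s$. By (13),
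$$S_\ell=\sum_jk_j\big(\Gamma_\ell(js)-\Gamma_\ell(-js)\big)+\Gamma_\ell(\sqrt s).$$
Hence $S_0=0$ and $S_\ell=k_\ell V$ for $\ell\ge1$. The first four terms of (14) vanish, so $J=-s^\omega<0$. $\square$

The converse says that no approximate computation can collect the reward $s^\omega$ unless an exact solution exists.

**Proposition 6.** *For each $e\in\mathbb N$ there is $\tau_e>0$ with the following property. If $0<\tau<\tau_e$ and $J(\xi)\le0$, then there is $k\in\mathbb N^\nu$ such that*
$$P(e,k)=0,\qquad k_1\ge\frac1{2\tau},\qquad N(\xi)\ge\sum_\ell k_\ell,\qquad J(\xi)\ge-\Big(\sum_\ell k_\ell\Big)^{-1}.\tag{15}$$

*Proof.* Below, $C$ denotes constants that depend only on $P$, $D$, and $e$. We take $\tau_e\le\frac14$.

If $s<0$, then $J>0$ because $\omega$ is odd. If $s=0$, then $S_0=d\int_Uy^{d-1}dt>0$, and again $J>0$. Hence $0<s\le2\tau$. By decreasing $\tau_e$ we can make $s$ as small as needed. In particular, we may assume that the nodes are at least $s$ apart and that $V\ge s^v/2$.

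Put $\eta=s^{d(\gamma+1)}$, so that $s^\omega=\eta^5$. Since $J\le0$, each of the four nonnegative terms in (14) is at most $\eta^5$. Therefore
$$\pi(1)\le\eta^5,\qquad |S_0|\le\eta,\qquad|\tau S_1-V|\le\eta,\qquad|\hat P(e,S,V)|\le\eta.\tag{16}$$
The polynomials (12) have bounded coefficients, are divisible by $y^3$, and vanish at $-\sqrt s$. Proposition 4 and (13) thus give numbers $a_i$ with
$$\sum_i|\Gamma_0(a_i)|\le C\eta,\qquad\Big|S_\ell-\sum_i\operatorname{sgn}(a_i)\Gamma_\ell(a_i)\Big|\le C\eta.\tag{17}$$

First consider the terms with $|a_i|\le s/2$. For these, $|\Gamma_0(a_i)|\ge|a_i|^3(3s^2/4)^{2\nu+2}$ and $|\Gamma_\ell(a_i)|\le C|a_i|^3$. By (17), they contribute at most $C\eta s^{-d}\le Cs^\gamma$ to the second sum.

There are at most $2/s$ other terms. Since $\Gamma_0$ is monic of degree $d$, each such $a_i$ is within $|\Gamma_0(a_i)|^{1/d}\le Cs^{\gamma+1}$ of its nearest node. Replacing all of them by their nearest nodes changes the second sum in (17) by at most $Cs^\gamma$. Let $k_\ell$ be the number of these terms whose nearest node is $\ell s$. The terms so counted are positive, and we obtain
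$$|S_\ell-k_\ell V|\le Cs^\gamma\quad(1\le\ell\le\nu),\qquad\sum_\ell k_\ell\le\min\{N(\xi),2/s\}.\tag{18}$$

Put $\rho_\ell=S_\ell/V$. Since $\gamma-v\ge D$, we have $|\rho_\ell-k_\ell|\le Cs^D$. Both $\rho$ and $k$ lie in a ball of radius $C/s$, on which the gradient of $P(e,\cdot)$ is at most $Cs^{1-D}$. Hence $|P(e,k)-P(e,\rho)|\le Cs$. By (16),
$$|P(e,\rho)|\le\eta V^{-D}\le Cs^{\gamma-vD}\le Cs.$$
So the integer $P(e,k)$ has absolute value at most $Cs$, and it vanishes if $\tau_e$ is small.

Next, (16) gives $|\tau\rho_1-1|\le\eta/V\le Cs$. Hence $|\tau k_1-1|\le Cs\le\frac12$ for small $\tau_e$, and $k_1\ge1/(2\tau)$. Finally, $J\ge-s^\omega\ge-s/2$. The remaining claims in (15) now follow from (18). $\square$

### 5.3 Transcription into Linear Form

We use the classical finite linearization of a triangular polynomial system (compare [6]). Give $y$ and $e$ weight 1, give $m_j$ weight $j+1$, and give $\pi$ weight 5. Differentiation along either mode of (9) sends a monomial to an integer combination of monomials of lower weight.

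Let $x$ be the vector of all monomials whose weight is at most the largest weight occurring in (14), listed in order of weight. In mode $q$ it satisfies $\dot x=A_qx$, where $A_q$ is a strictly lower triangular integer matrix. The cost (14) equals $c^Tx$ for a rational vector $c$. Neither $A_q$ nor $c$ depends on the value of $e$. Let $x_0(e)$ be the value of $x$ at the initial state of (9). Every schedule has the same cost in the two formulations.

Since $m_0$ is a coordinate of $x$, the uniform distance between the trajectories of $\xi$ and $\bar\xi$ is comparable to $\tau$. Local optimality of $\bar\xi$ at $x_0(e)$ therefore has the same meaning in the uniform topology on trajectories.

It remains to choose $P$. The Davis–Putnam–Robinson–Matiyasevich theorem states that every recursively enumerable set of tuples of natural numbers is the set of parameter values for which some integer polynomial has a zero in natural numbers [7]. Let $(W_e)_{e\in\mathbb N}$ be a standard enumeration of the recursively enumerable subsets of $\mathbb N^2$. The theorem provides $\nu$ and $P$ such that
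$$(k_1,k_2)\in W_e\iff\text{there are }k_3,\dots,k_\nu\in\mathbb N\text{ with }P(e,k)=0.\tag{19}$$

*Proof of Theorem 3.* (a) The cost depends continuously on the switching times. Hence $\bar\xi$ is a local minimizer exactly when there is $i\ge1$ such that every schedule with rational switching times and $\operatorname{dist}(\xi,\bar\xi)<1/i$ has $J(\xi)\ge J(\bar\xi)$. Since $A_1$ and $A_2$ are nilpotent, these costs are rational numbers that can be computed exactly. Both sets in (a) are therefore $\Sigma^0_2$.

Let $W_e'$ be the projection of $W_e$ to its first coordinate. If $W_e'$ is infinite, Proposition 5 gives schedules of negative cost arbitrarily close to $\bar\xi$. If $W_e'$ is finite, (15) cannot hold for small $\tau$, so $\bar\xi$ is a strict local minimizer by Proposition 6. Thus
$$\bar\xi\text{ is a local minimizer at }x_0(e)\iff W_e'\text{ is finite}.\tag{20}$$
Finiteness of a recursively enumerable subset $W$ of $\mathbb N$, given by an index, is $\Sigma^0_2$-complete [18]. It reduces to (20) by passing to $W\times\{0\}$.

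(b) We compute in the coordinates (9). At the endpoint of $\bar\xi$, every term of (14) except $\pi$ has zero gradient. Mode 1 is a constant vector field, so the costate is constant and equal to the gradient of $\pi$. By (3), $g_2(t)=y(t)^4=(t-\frac12)^4$.

By (15), a schedule with $J\le0$ and $0<\tau<\tau_e$ has at least $1/(2\tau)$ arcs. So every schedule with at most $N$ arcs and $0<\tau<\min\{\tau_e,1/(2N)\}$ has positive cost. $\square$

*Proof of Corollary 1.* The complement of a $\Sigma^0_2$-complete set is not $\Sigma^0_2$ [18]. An algorithm as in (c) would make it $\Sigma^0_2$, because nonoptimality would mean that all verdicts after some index are negative. This proves (c).

Certificates for either answer would give such an algorithm: search for a certificate, and output the opposite answer until one is found. This proves (b). For a function as in (a), any approximation that separates its value from zero would certify nonoptimality, contrary to (b). $\square$

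*Proof of Theorem 4.* Choose $e$ with $W_e=\{(j,F(2j)):j\in\mathbb N\}$. By (20), $\bar\xi$ is not a local minimizer, so $\Delta(\varepsilon)>0$ for all $\varepsilon>0$.

Let $0<\tau\le\varepsilon<\tau_e$ and $J(\xi)\le0$. The solution $k$ in (15) has $2k_1\ge\lceil1/\varepsilon\rceil$. By (19), $k_2=F(2k_1)\ge F(\lceil1/\varepsilon\rceil)$. The last two inequalities in (15) now give (a) and (b).

If $F(j)=2^j$, then every schedule with $0<\tau<\tau_e$ has $J\ge-2^{-1/\tau}$. For a given order $k$, consider the terminal cost $c^Tx+m_0^{k+1}$. It has the same derivatives as $c^Tx$ up to order $k$ at the endpoint of $\bar\xi$, where $m_0=0$. Its value on $\xi$ is at least $\tau^{k+1}-2^{-1/\tau}$, which is positive for small $\tau>0$. $\square$

## 6. EXAMPLES

In this section, we illustrate the two kinds of tangency with explicit costs for the system (9).

### 6.1 A Tangency of Order Two

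Keep only the coordinates $y,m_0,m_2$, and take $\phi=m_2-m_0^4$. The insertion gradient of $\bar\xi$ is $(t-\frac12)^2$. An arc of mode 2 with length $l$ adds at least $l^3/12$ to $m_2$. A schedule with $j$ such arcs therefore has
$$J\ge\frac{\tau^3}{12j^2}-\tau^4 .$$
So $\bar\xi$ passes the Bi-Level Test, and it is a strict local minimizer against any bounded number of insertions.

However, the relaxed control that holds $y=0$ during $[\frac12,\frac12+2\varepsilon]$, and otherwise uses mode 1, has $\tau=\varepsilon$ and $J=-\varepsilon^4$. Since $J\ge-\tau^4$ always holds, $\Delta(\varepsilon)=\varepsilon^4$ for $\varepsilon\le\frac14$. Descent requires unboundedly many switches, as in [13], but it has finite order, as Theorem 2 requires.

### 6.2 A Tangency of Order Four

Descent of infinite order does not require a universal polynomial. Take $\nu=3$ and
$$P(k)=k_1^3(k_1+2)(k_2+1)^2+1-k_3^2 .$$
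This Pell equation has a solution for every $k_1\ge2$, and every such solution satisfies $k_2\ge k_1^{k_1-2}$ [12, Lemma 2.3]. The coordinate $e$ is not needed, so (9) is a system on $\mathbb R^{21}$. For the polynomial cost (14), Propositions 5 and 6 give
$$0<\Delta(\varepsilon)\le2^{-1/(2\varepsilon)}$$
for all small $\varepsilon$. Every improving schedule within distance $\varepsilon$ has at least $2^{1/(2\varepsilon)}$ arcs.

## 7. CONCLUSION

This paper determines how far a stopping test for mode scheduling can go in unconstrained problems with a fixed horizon. When all ties are transversal, optimizing the switching times and checking single insertions recognizes exactly the local minimizers. When analytic modes also have tangencies of order two, any missed descent has finite order. With one tangency of order four, and already for two linear modes, no algorithm recognizes local minimizers, and nonoptimality can escape every necessary condition of finite order.

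We have not determined whether local optimality is decidable at tangencies of order two, nor the smallest dimension in which Theorem 3 holds. The positive results do not cover nontransversal switches, ties at the ends of the horizon, or ties among three or more modes.

## 8. REFERENCES

[1] J. Acevedo, G. Blekherman, S. Debus, and C. Riener. The Wonderful Geometry of the Vandermonde Map. arXiv:2303.09512, 2023.

[2] A. Agrachev. Is It Possible to Recognize Local Controllability in a Finite Number of Differentiations? In *Open Problems in Mathematical Systems and Control Theory*, pages 15–18. Springer, 1999.

[3] A. Agrachev and M. Motta. Second Order Optimality Conditions for Piecewise Regular Extremals in Optimal Control. arXiv:2607.10434, 2026.

[4] A. Agrachev, G. Stefani, and P. Zezza. Strong Optimality for a Bang-Bang Trajectory. *SIAM Journal on Control and Optimization*, 41(4):991–1014, 2002.

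[5] H. Axelsson, Y. Wardi, M. Egerstedt, and E. Verriest. Gradient Descent Approach to Optimal Mode Scheduling in Hybrid Dynamical Systems. *Journal of Optimization Theory and Applications*, 136(2):167–186, 2008.

[6] R. Brockett. Volterra Series and Geometric Control Theory. *Automatica*, 12(2):167–176, 1976.

[7] M. Davis. Hilbert's Tenth Problem Is Unsolvable. *American Mathematical Monthly*, 80(3):233–269, 1973.

[8] L. van den Dries. A Generalization of the Tarski–Seidenberg Theorem, and Some Nondefinability Results. *Bulletin of the American Mathematical Society*, 15(2):189–193, 1986.

[9] M. Egerstedt, Y. Wardi, and H. Axelsson. Transition-Time Optimization for Switched-Mode Dynamical Systems. *IEEE Transactions on Automatic Control*, 51(1):110–115, 2006.

[10] H. Gonzalez, R. Vasudevan, M. Kamgarpour, S. S. Sastry, R. Bajcsy, and C. J. Tomlin. A Descent Algorithm for the Optimal Control of Constrained Nonlinear Switched Dynamical Systems. In *Hybrid Systems: Computation and Control*, 2010.

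[11] H. Hatami and S. Norine. Undecidability of Linear Inequalities in Graph Homomorphism Densities. *Journal of the American Mathematical Society*, 24(2):547–565, 2011.

[12] J. Jones, D. Sato, H. Wada, and D. Wiens. Diophantine Representation of the Set of Prime Numbers. *American Mathematical Monthly*, 83(6):449–464, 1976.

[13] M. Kawski. Control Variations with an Increasing Number of Switchings. *Bulletin of the American Mathematical Society*, 18(2):149–152, 1988.

[14] A. Krener. The High Order Maximal Principle and Its Application to Singular Extremals. *SIAM Journal on Control and Optimization*, 15(2):256–293, 1977.

[15] H. Maurer and N. Osmolovskii. Second Order Sufficient Conditions for Time-Optimal Bang-Bang Control. *SIAM Journal on Control and Optimization*, 42(6):2239–2263, 2004.

[16] K. Murty and S. Kabadi. Some NP-Complete Problems in Quadratic and Nonlinear Programming. *Mathematical Programming*, 39:117–129, 1987.

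[17] J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell. On the Decidability of Membership in Matrix-Exponential Semigroups. *Journal of the ACM*, 66(3), 2019.

[18] R. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[19] H. Sussmann. A Bang-Bang Theorem with Bounds on the Number of Switchings. *SIAM Journal on Control and Optimization*, 17(5):629–651, 1979.

[20] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[21] R. Vasudevan, H. Gonzalez, R. Bajcsy, and S. S. Sastry. Consistent Approximations for the Optimal Control of Constrained Switched Systems. arXiv:1208.0062, 2012.

[22] J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

[23] Uniform Stability of Continuous-Time Switched Linear Systems Is Undecidable. Preprint, arXiv:2612.44214.
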